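# Private Hierarchical Gradient Coding: How Widely Must the Randomness Be Shared?

Claude

*Autonomous unpublished manuscript*

## Abstract

In hierarchical gradient coding, clusters of workers reach a server through relays, and each dataset is stored in at least $r_1$ clusters. A known scheme hides the partial gradients from the relays at no communication cost, but it gives every random key to $r_1+1$ clusters. The keys are thus replicated more widely than the data. We ask whether this is necessary, and what less widely shared keys cost.

We consider independent keys, equal-sized clusters, and any $T$ of the $N_1$ relays colluding. When each key is confined to $G$ clusters, we determine the optimal relay-to-server load for the worst-case data assignment, with stragglers and adversaries in both layers. When the relays are reliable, a linear program gives the optimal load for every individual assignment.

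We then limit the number of workers that hold a key, allowing $s_2$ stragglers per cluster, no adversarial workers, and any worker-to-relay load. We find the exact worst-case relay load for pairwise keys. For $r_1\le N_1-T$, we show that privacy leaves the worst-case relay load unchanged if and only if a key may be held by $(r_1+1)(s_2+1)$ workers. All converse bounds hold for nonlinear schemes. As a corollary, we close a factor-two gap in the worst-case cost of secure gradient coding with uncoded groupwise keys.

## I. Introduction

Training a large model requires the repeated summation of gradients computed on many machines. Gradient coding [1] protects this summation against stragglers by storing each dataset at several workers. The same redundancy can shorten the messages [2]. For an arbitrary data assignment, Jahani-Nezhad and Maddah-Ali [3] showed that the optimal load of linear schemes is determined by the least replicated dataset.

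To reduce the traffic at the server, Gholami *et al.* [4] studied a hierarchical system in which each cluster of workers reports to a relay. They also required that a relay learn nothing about the partial gradients, and met this requirement at no extra load for a range of parameters. Their workers mask the messages with independent random vectors, which we call *keys*. If the datasets are stored in $r_1$ clusters and each cluster has $s_2$ stragglers, every key is given to $r_1+1$ clusters and to at least $s_2+1$ workers in each of them. Zhang *et al.* [5] added security against the server and collusion with workers, for reliable relays and keys derived from a common source.

Keys must be renewed in every iteration, and agreeing on a secret is harder in a large group. This leads to our question. *Must the keys be replicated more widely than the data, and what is the optimal load if they are not?*

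Keys shared by small groups have been studied in secure aggregation [6]–[9], where the data is not replicated. The closest work to ours is by You *et al.* [10]. They considered gradient coding in a star network, with independent groupwise keys and a server that may learn only the sum. Their scheme matches the non-secure load when a key is shared by more workers than a dataset. For smaller groups, of size at least the number of stragglers plus two, they proved optimality within a factor of two. Their lower bound is the non-secure one, so it does not show that small groups cost anything.

Our contributions are as follows.

- **Keys confined to few clusters.** We determine the worst-case relay load when each key is confined to $G$ clusters, for any numbers of stragglers, adversaries, and colluding relays (Theorem 1). With reliable relays, the worst-case worker load is also optimal, and a linear program gives the relay load of each individual assignment (Theorem 2).
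- **The star network.** We show that the scheme of [10] is exactly optimal for the worst-case assignment, and we determine the cost for the smaller groups excluded there (Corollary 1).
- **Keys confined to few workers.** Without adversarial workers, and with no limit on the worker load, we find the group size at which privacy stops increasing the worst-case relay load (Theorem 3). We also find the exact worst-case relay load for pairwise keys (Theorem 4). In contrast to [4], this load depends on the number of straggling *workers*.

The main tool of the converse is a monotonicity property. Given the gradients, consider the average entropy of $b$ relay messages, divided by the probability that $b$ random clusters see a given key. We show that this ratio does not decrease with $b$. The proof splits the entropy into contributions of the individual keys, in the spirit of Csóka, Harangi, and Virág [11], and applies a discrete form of Efron's monotonicity theorem [12].

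**Notation:** We write $[n]=\{1,\dots,n\}$ and $X_{\mathcal B}=(X_n)_{n\in\mathcal B}$. The complement of a set $\mathcal A$ of clusters is $\mathcal A^c$. We set $\binom jG=0$ for $j<G$. Entropies are in base $q$.

## II. Problem Setting

### A. Hierarchical Gradient Coding

There are $N_1$ clusters, each with one relay and $N_2$ workers. Dataset $\mathcal D_k$, $k\in[K]$, yields a partial gradient $\mathbf g_k\in\mathbb F_q^d$. The partial gradients are independent and uniform, and the server wants $\mathbf g=\sum_k\mathbf g_k$.

The data assignment is fixed in advance. Let $\mathcal A_k$ be the set of clusters that hold $\mathcal D_k$. The assignment is *admissible* if, for every $k$, we have $|\mathcal A_k|\ge r_1$ and at least $r_2$ workers hold $\mathcal D_k$ in each cluster of $\mathcal A_k$. An admissible assignment is *complete* if, for every set of $r_1$ clusters, some dataset is held by exactly $r_2$ workers in each of these clusters and by no other worker.

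Each worker sends $C_2$ symbols to its relay. Relay $n$ sends $C_1$ symbols to the server. These depend on the set $\mathcal F_n$ of its non-straggling workers and on their messages. The server is told which nodes have straggled. The encoding and decoding functions need not be linear.

Each cluster has at most $s_2$ straggling and $a_2$ adversarial workers. At most $s_1$ relays straggle and at most $a_1$ are adversarial. The server must recover $\mathbf g$ without error, whatever the adversaries send. We put

$$u=s_1+2a_1,\qquad m_1=r_1-u,\qquad L=N_2-s_2-2a_2,\qquad m_2=r_2-s_2-2a_2,$$

and assume $m_1,m_2\ge1$. Without privacy, the scheme of [4] has $C_1=d/m_1$ and $C_2=d/(m_1m_2)$.

### B. Privacy with Limited Key Sharing

The keys $\mathbf z_1,\dots,\mathbf z_{K'}$ are uniform vectors of arbitrary lengths, independent of each other and of the gradients. Each key is assigned to a set of workers, possibly a single one. The relays and the server hold no keys. The message $\tilde{\mathbf g}_{(n,j)}$ of worker $j$ in Cluster $n$ is a function of its partial gradients and its keys.

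For a given $T\ge1$, we require

$$I\big(\{\tilde{\mathbf g}_{(n,j)}\}_{n\in\mathcal T,\,j\in[N_2]};\ \mathbf g_{[K]}\big)=0\qquad\text{for all }\mathcal T\subseteq[N_1],\ |\mathcal T|\le T.\tag{1}$$

This condition also covers messages that arrive late. Our converse proofs use it only for $N_2-s_2$ workers per cluster at a time. For $T=1$, that is the condition of [4].

**Definition 1 (Optimal relay load).** Fix a restriction on the sets of workers that may share a key. The optimal relay load of a data assignment is the infimum of $C_1/d$ over all $d$, all permitted key assignments, and all schemes satisfying (1). The *worst-case relay load* $R^*$ is its supremum over all $K$ and all admissible data assignments.

Let

$$v=\min\{r_1,\ N_1-T\}.$$

If $v\le u$, then $N_1-u\le T$. In that case $T$ relays can compute $\mathbf g$ (Claim 2 below), so no scheme exists. We assume $v>u$ throughout.

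## III. Keys Confined to Few Clusters

We first state the results and give an example. We then present the general scheme, its privacy proof, and the converse.

### A. Main Results

For $2\le G\le N_1$, define

$$\nu(j)=j-T\,\frac{\binom jG}{\binom{N_1}G-\binom{N_1-T}G},\qquad \mu_G=\nu(v)-\nu(u).\tag{2}$$

The increments of $\binom jG$ are $\binom j{G-1}$, and the denominator in (2) is the sum of the last $T$ of them. Hence $\nu$ is concave, it is strictly increasing on $\{0,\dots,N_1-T\}$, and $\nu(N_1)=\nu(N_1-T)$. In particular, $\mu_G>0$.

**Theorem 1.** *Suppose that each key is confined to at most $G$ clusters. For every admissible assignment and suitable $d$, there is a scheme with*

$$C_1=\frac d{\mu_G},\qquad C_2=\frac d{\mu_G}\max\Big\{\frac1L,\ \frac{\nu(v)}{r_1m_2}\Big\}.\tag{3}$$

*For every complete assignment, every scheme satisfies*

$$C_1\ge\frac d{\mu_G},\qquad C_2\ge\max\Big\{\frac d{\mu_GL},\ \frac d{m_1m_2}\Big\}.\tag{4}$$

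*Thus $R^*=1/\mu_G$. The two bounds on $C_2$ coincide if $u=0$ or $L\nu(v)\le r_1m_2$, and in particular if $r_2=N_2$.*

*Proof.* Achievability is proved in Subsections III-C and III-D, and the converse in Subsection III-E. ∎

**Remark 1.** We have $\mu_G=m_1$ if and only if $r_1\le N_1-T$ and $G\ge r_1+1$. The extra cluster used in [4] is therefore necessary. For $T=1$,

$$\mu_G=\sum_{j=u}^{v-1}\left(1-\frac{\binom j{G-1}}{\binom{N_1-1}{G-1}}\right).$$

If $r_1\le N_1/2$, this is at least $(1-2^{1-G})m_1$, so small groups cost little. If $r_1=N_1-1$ and $m_1=1$, they increase the load by the factor $(N_1-1)/(G-1)$.

**Corollary 1.** *Consider $N_1$ workers connected directly to the server. Each dataset is held by at least $r_1<N_1$ workers, there are $s_1<r_1$ stragglers, and each key is shared by $G$ workers, where $2\le G\le N_1$. Require that all messages together reveal nothing about $\mathbf g_{[K]}$ beyond $\mathbf g$. The optimal normalized load for the worst-case assignment is*

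$$\left(r_1-s_1-(N_1-r_1)\frac{\binom{r_1}G-\binom{s_1}G}{\binom{N_1}G-\binom{r_1}G}\right)^{-1}.\tag{5}$$

*Proof.* Take $N_2=1$ and $T=N_1-r_1$, so that (5) is $1/\mu_G$. Subsection III-D shows that the scheme of Theorem 1 then reveals only $\mathbf g$.

Conversely, take a complete assignment. Any $T$ workers miss some dataset, so their messages $X_{\mathcal T}$ are independent of $\mathbf g$. Therefore

$$I(X_{\mathcal T};\mathbf g_{[K]})=I(X_{\mathcal T};\mathbf g)+I(X_{\mathcal T};\mathbf g_{[K]}\mid\mathbf g)=0.$$

Thus (1) holds, and (4) applies. ∎

For $G\ge s_1+2$, expression (5) is the achievable cost of [10, Theorem 1]. The converse for $G\le r_1$ is new, and so is the range $G\le s_1+1$.

**Remark 2.** Let $r_1=G=N_1$, $T=1$, and $u=a_2=0$. Without colluding workers, the bounds of [5] place $C_2/d$ between $1/(N_1m_2)$ and $1/((N_1-1)m_2)$. Theorem 1 gives the worst-case value $\max\{1/((N_1-1)L),\,1/(N_1m_2)\}$. Here too the server learns only $\mathbf g$.

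With reliable relays, we can treat each data assignment and each key-sharing pattern separately.

**Theorem 2.** *Let $s_1=a_1=0$. Fix an admissible assignment and a family $\mathcal H$ of sets of clusters that covers $[N_1]$. Suppose that each key must be confined to some $\mathcal E\in\mathcal H$. The optimal relay load is the minimum of $\max_nc_n$ over $c_n,\beta_{\mathcal E}\ge0$, subject to*

$$\sum_{n\in\mathcal T}c_n\le\sum_{\mathcal E:\ \mathcal E\cap\mathcal T\ne\emptyset}\beta_{\mathcal E}\qquad\text{whenever }|\mathcal T|\le T,\tag{6}$$

$$\sum_{n\in\mathcal A}c_n-\sum_{\mathcal E:\ \mathcal E\subseteq\mathcal A}\beta_{\mathcal E}\ge1\qquad\text{whenever }\mathcal A\supseteq\mathcal A_k\text{ for some }k.\tag{7}$$

*If these constraints are infeasible, no scheme exists.*

*Proof.* See Subsection III-F. ∎

### B. Motivating Example

Let $N_1=K=3$, $N_2=1$, $s_1=T=1$, and $a_1=0$. Dataset $\mathcal D_k$ is missing only from Cluster $k$, so $r_1=2$. A key shared by all three clusters permits $C_1=d$. With pairwise keys, the relays can send

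$$\begin{aligned}
X_1&=(\mathbf g_2+\mathbf g_3+\mathbf z_{12},\ \ \mathbf g_2+\mathbf g_3+\mathbf z_{13}),\\
X_2&=(\mathbf g_1-\mathbf z_{12},\ \ \mathbf g_1+\mathbf g_3+\mathbf z_{23}),\\
X_3&=(\mathbf g_1-\mathbf z_{13},\ \ \mathbf g_2-\mathbf z_{23}).
\end{aligned}$$

Each message is uniform, and any two of them give $\mathbf g$. The server discards the symbols masked by a straggler's keys, so it need not cancel every key.

The load $2d$ is optimal. In any scheme, $X_1$ is independent of $\mathbf g$, while $(X_1,X_2)$ determines $\mathbf g$. Hence

$$d\le H(X_2)-H(X_2\mid X_1,\mathbf g_{[3]})\le H(X_2)-H(X_2\mid\mathbf z_{12},\mathbf g_{[3]}).$$

The same bound holds with $\mathbf z_{23}$ in place of $\mathbf z_{12}$. Since the keys are independent, the two subtracted terms add up to at least $H(X_2\mid\mathbf g_{[3]})$, which equals $H(X_2)$ by privacy. Adding the two bounds gives $2d\le H(X_2)$.

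### C. The Proposed Scheme

We call a choice of coefficients *generic* if it avoids the zeros of finitely many nonzero polynomials. Such a choice exists over a sufficiently large field. Grouping symbols into an extension field preserves sums and normalized loads, so we may assume that $q$ is large.

We use two classical facts (see, e.g., [13]).

- **Generic rank.** Suppose that each entry of a matrix is zero or a separate indeterminate. Its rank is the size of a largest matching of rows to columns along nonzero entries. By König's theorem, this is the least number of rows and columns covering all nonzero entries.
- **Rado's theorem.** For subspaces $U_1,\dots,U_p$, the largest rank of a family of vectors $\mathbf u_i\in U_i$ is $\min_{J\subseteq[p]}\big(\dim\sum_{i\in J}U_i+p-|J|\big)$.

The following decoding step is common to all our schemes.

**Claim 1.** *Let $V$ be a finite-dimensional vector space with subspaces $V_1,\dots,V_{N_1}$ and $Y_1,\dots,Y_K$. Put $V_{\mathcal A}=\sum_{n\in\mathcal A}V_n$. Suppose that $\dim V_{\mathcal A}\le D$ whenever $|\mathcal A|\le u$, and that $\dim Y_k\ge D+d$ for all $k$.*

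*Then there are linear maps $\mathbf g_k\mapsto\mathbf y_k\in Y_k$ such that $\mathbf g$ can be decoded from $\mathcal S$ and $\sum_k\mathbf y_k+\mathbf e$, whenever $\mathbf e\in V_{\mathcal S\cup\mathcal B}$ with $|\mathcal S|\le s_1$ and $|\mathcal B|\le a_1$. If $\dim V=D+d$, then $\sum_k\mathbf y_k$ is a function of $\mathbf g$.*

*Proof.* Choose generic linear maps $\psi:V\to\mathbb F_q^D$ and $\phi:V\to\mathbb F_q^d$. Then $\psi$ is injective on each $V_{\mathcal A}$ with $|\mathcal A|\le u$, and $(\psi,\phi)$ maps each $Y_k$ onto $\mathbb F_q^{D+d}$. A linear right inverse gives $\mathbf y_k\in Y_k$ with $\psi(\mathbf y_k)=0$ and $\phi(\mathbf y_k)=\mathbf g_k$.

The decoder applies $\psi$ to its input and obtains $\psi(\mathbf e)$. It finds some $\mathbf e'\in V_{\mathcal S\cup\mathcal B'}$ with $|\mathcal B'|\le a_1$ and $\psi(\mathbf e')=\psi(\mathbf e)$. Since $|\mathcal S\cup\mathcal B\cup\mathcal B'|\le u$, we have $\mathbf e'=\mathbf e$. Subtracting $\mathbf e'$ and applying $\phi$ gives $\mathbf g$.

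If $\dim V=D+d$, then $(\psi,\phi)$ is bijective and $\sum_k\mathbf y_k$ is the preimage of $(0,\mathbf g)$. ∎

#### 1) Design of the Encoding

**Design of the Cluster-to-Server Encoding.** Put

$$Q(b)=\binom{N_1}G-\binom{N_1-b}G.$$

This is the number of $G$-sets that meet $b$ given clusters. It is concave in $b$, and $Q(0)=0$. With $t=Lr_1m_2$, let $C_1=tQ(T)$ and $d=\mu_GC_1$, and take $C_2$ from (3). All three are integers.

For each $G$-set $\mathcal E$, the workers of the clusters in $\mathcal E$ share a key $\mathbf z_{\mathcal E}$ of $tT$ symbols. Stack these keys into a vector $\mathbf z$. As in [7], [10], we precode the keys generically. Let $\mathbf M$ have a block of $C_1$ rows for each cluster and a block of $tT$ columns for each $\mathcal E$. Block $(n,\mathcal E)$ is generic if $n\in\mathcal E$ and zero otherwise.

Let $\mathbf M_{\mathcal B}$ consist of the rows of a set $\mathcal B$ of $b$ clusters. The generic rank formula and the concavity of $Q$ give

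$$\operatorname{rank}\mathbf M_{\mathcal B}=\min_{0\le i\le b}\big(tTQ(i)+(b-i)C_1\big)=\begin{cases}bC_1,&b\le T,\\ tTQ(b),&b\ge T.\end{cases}\tag{8}$$

The server works modulo the keys. Let $V=\mathbb F_q^{N_1C_1}/\operatorname{Im}\mathbf M$, and let $V_n$ be the image in $V$ of the coordinates of Cluster $n$. The vectors of $\operatorname{Im}\mathbf M$ that are supported on $\mathcal A$ form a space of dimension $\operatorname{rank}\mathbf M-\operatorname{rank}\mathbf M_{\mathcal A^c}$. By (8),

$$\dim V_{\mathcal A}=|\mathcal A|C_1-\operatorname{rank}\mathbf M+\operatorname{rank}\mathbf M_{\mathcal A^c}=C_1\,\nu\big(\min\{|\mathcal A|,N_1-T\}\big).\tag{9}$$

**Design of the Intra-Cluster Encoding.** Inside a cluster we use a polynomial code, as in [3], [4]. Fix distinct $\alpha_1,\dots,\alpha_{N_2}\in\mathbb F_q$. Let $P$ be the space of polynomials of degree less than $L$ with coefficients in $\mathbb F_q^{C_2}$. Relay $n$ uses a generic linear map $\pi_n:P\to\mathbb F_q^{C_1}$, which is onto because $LC_2\ge C_1$.

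For each $k$, select $r_1$ clusters of $\mathcal A_k$ and $r_2$ holders of $\mathcal D_k$ in each of them. For a selected cluster $n$, let $P_{k,n}\subseteq P$ consist of the polynomials that vanish at $\alpha_j$ for every unselected worker $j$. Its dimension is $(L-N_2+r_2)C_2=m_2C_2$. For the other clusters, put $P_{k,n}=0$. Let $Y_k$ be the image of $\bigoplus_n\pi_n(P_{k,n})$ in $V$.

A suitable $\pi_n$ sends a basis of $P_{k,n}$ to any prescribed vectors of $V_n$. For generic maps, Rado's theorem and (9) therefore give

$$\dim Y_k=\min_{0\le i\le r_1}\Big(C_1\nu(\min\{i,N_1-T\})+(r_1-i)m_2C_2\Big).$$

The expression is concave in $i$, so the minimum is attained at an endpoint. By (3), $r_1m_2C_2\ge C_1\nu(v)$, and hence $\dim Y_k=C_1\nu(v)$.

Claim 1 now applies with $D=C_1\nu(u)$. Lift each $\mathbf y_k$, linearly in $\mathbf g_k$, to polynomials $\mathbf p_{k,n}\in P_{k,n}$. Let $\pi_n^+$ be a linear right inverse of $\pi_n$. Let $\mathbf w_n$ be a further key, uniform on $\ker\pi_n$ and shared only within Cluster $n$. The polynomial of this cluster is

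$$\mathbf f_n=\sum_k\mathbf p_{k,n}+\pi_n^+(\mathbf M_n\mathbf z)+\mathbf w_n.\tag{10}$$

#### 2) Step-by-Step Algorithm

1. **Worker-to-Relay Transmission.** Worker $j$ of Cluster $n$ sends $\mathbf f_n(\alpha_j)$. This value involves only gradients and keys that the worker holds.
2. **Relay-to-Server Transmission.** The evaluations form a Reed–Solomon code of distance $s_2+2a_2+1$. Relay $n$ recovers $\mathbf f_n$ and sends $\pi_n(\mathbf f_n)$.
3. **Final Gradient Recovery.** The server stacks the messages, filling in zeros for the stragglers. The class of this vector in $V$ is $\sum_k\mathbf y_k+\mathbf e$, where $\mathbf e$ lies in the sum of the spaces $V_n$ of the faulty relays. Claim 1 gives $\mathbf g$.

### D. Proof of Privacy

Let $|\mathcal T|\le T$. By (8), $\mathbf M_{\mathcal T}$ has full row rank, so $\mathbf M_{\mathcal T}\mathbf z$ is uniform. The masks $\pi_n^+(\mathbf M_n\mathbf z)+\mathbf w_n$, $n\in\mathcal T$, are therefore independent and uniform on $P$. It follows that $(\mathbf f_n)_{n\in\mathcal T}$ is uniform for every value of the gradients. This proves (1).

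Now suppose that $T\ge N_1-r_1$. Then $v=N_1-T$, and (9) gives $\dim V=D+d$. By Claim 1, the class of the stacked relay messages depends only on $\mathbf g$. The term $\mathbf M\mathbf z$ makes the stacked vector uniform within its class. Hence the server learns only $\mathbf g$, as used in Corollary 1 and Remark 2.

### E. Proof of the Converse

A *pattern* $\omega=(\mathcal F_1,\dots,\mathcal F_{N_1})$ specifies exactly $N_2-s_2$ non-straggling workers in each cluster. Let $X_n$ be the message of Relay $n$ under $\omega$ when all nodes are honest. Entropies are computed for a fixed pattern. A key is *visible* in Cluster $n$ if a worker of $\mathcal F_n$ holds it.

**Claim 2.** *Let $\mathcal B$ be a set of $N_1-u$ clusters. Then $X_{\mathcal B}$ determines $\mathbf g$. So do the honest messages of any $L$ workers from each cluster of $\mathcal B$.*

*Proof.* This is the usual Singleton argument. Take two values of the gradients and keys that give the same $X_{\mathcal B}$. Split the remaining relays into $s_1$ stragglers and two groups of size $a_1$. Under the first value, let the first group send its honest messages for the second value. Under the second value, let the second group send its honest messages for the first value. The server has the same view in both runs, so the two sums are equal.

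For the second statement, first apply the same argument to the remaining $s_2+2a_2$ workers in each cluster of $\mathcal B$. Each relay of $\mathcal B$ then has the same view in both runs. ∎

Let $\mathcal B'\subseteq\mathcal B$ with $|\mathcal B|=N_1-u$, and suppose that $X_{\mathcal B'}$ is independent of $\mathbf g$. Then $d=I(\mathbf g;X_{\mathcal B}\mid X_{\mathcal B'})\le I(\mathbf g_{[K]};X_{\mathcal B}\mid X_{\mathcal B'})$, that is,

$$d\le H(X_{\mathcal B}\mid X_{\mathcal B'})-H(X_{\mathcal B}\mid X_{\mathcal B'},\mathbf g_{[K]}).\tag{11}$$

For a complete assignment, (11) holds whenever $|\mathcal B'|=N_1-v$. Indeed, if $v=r_1$, some dataset is absent from $\mathcal B'$, and its uniform gradient makes $\mathbf g$ independent of $X_{\mathcal B'}$. If $v=N_1-T$, the independence follows from (1).

The last term of (11) is the cost of limited key sharing. To bound it, define the contribution of key $e$ by

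$$\iota_e(\mathcal B,\omega)=I(\mathbf z_e;X_{\mathcal B}\mid\mathbf g_{[K]},\mathbf z_1,\dots,\mathbf z_{e-1}).$$

The messages are functions of the gradients and keys, so the chain rule gives

$$H(X_{\mathcal B}\mid\mathbf g_{[K]})=\sum_e\iota_e(\mathcal B,\omega).\tag{12}$$

The contribution $\iota_e(\mathcal B,\omega)$ has three properties.

- It is nondecreasing in $\mathcal B$.
- It depends on $\omega$ only through $(\mathcal F_n)_{n\in\mathcal B}$.
- It is zero if key $e$ is visible in no cluster of $\mathcal B$. In that case $\mathbf z_e$ is independent of all the other variables in the definition, taken jointly.

The next claim is a discrete form of Efron's theorem [12]. We include its short proof.

**Claim 3.** *Let $\xi_1,\dots,\xi_G$ and $\zeta_0,\dots,\zeta_M$ be positive log-concave sequences, and let $\chi(i,j)$ be nondecreasing in each argument. Then*

$$\frac{\sum_{i+j=b}\xi_i\zeta_j\,\chi(i,j)}{\sum_{i+j=b}\xi_i\zeta_j}$$

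*is nondecreasing for $1\le b\le G+M$.*

*Proof.* Extend the sequences by zeros. Let $I_b$ take the value $i$ with probability proportional to $\xi_i\zeta_{b-i}$. For $i<i'$, log-concavity gives $\zeta_{b+1-i'}\zeta_{b-i}\ge\zeta_{b+1-i}\zeta_{b-i'}$. Thus $I_{b+1}$ dominates $I_b$ in likelihood ratio, and hence stochastically.

Exchanging the roles of the sequences shows that $b+1-I_{b+1}$ stochastically dominates $b-I_b$. The quantile coupling therefore satisfies $I_b\le I_{b+1}\le I_b+1$. Under this coupling, $\chi(I_b,b-I_b)\le\chi(I_{b+1},b+1-I_{b+1})$. Taking expectations proves the claim. ∎

Let $h(b)$ and $h_0(b)$ be the averages of $H(X_{\mathcal B})$ and $H(X_{\mathcal B}\mid\mathbf g_{[K]})$, respectively, over all patterns and all sets $\mathcal B$ of size $b$.

**Claim 4.** *If each key is confined to at most $G$ clusters, then $h_0(b)/Q(b)$ is nondecreasing for $1\le b\le N_1$.*

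*Proof.* Fix a key $e$ and a $G$-set $\mathcal E$ that contains its clusters. Let $\chi(i,j)$ be the average of $\iota_e$ over all patterns and all $\mathcal B$ with $|\mathcal B\cap\mathcal E|=i$ and $|\mathcal B\setminus\mathcal E|=j$. Then $\chi(0,j)=0$. Adding a random cluster to either part of $\mathcal B$ shows that $\chi$ is nondecreasing in each argument.

Apply Claim 3 with $\xi_i=\binom Gi$ and $\zeta_j=\binom{N_1-G}j$. It shows that the average of $\iota_e$ over the $b$-sets meeting $\mathcal E$ is nondecreasing in $b$. A random $b$-set meets $\mathcal E$ with probability $Q(b)/\binom{N_1}G$. So the average of $\iota_e$ over all $b$-sets, divided by $Q(b)$, is nondecreasing. Summing over $e$ and using (12) completes the proof. ∎

We now prove (4). Averaging (11) gives

$$d\le\big[h(N_1-u)-h(N_1-v)\big]-\big[h_0(N_1-u)-h_0(N_1-v)\big].$$

By submodularity of entropy, $h$ is concave, and $h(0)=0$. Since $N_1-v\ge T$, the first bracket is at most $(v-u)h(T)/T$. Claim 4, used twice, shows that the second bracket is at least

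$$\frac{h_0(N_1-v)}{Q(N_1-v)}\big(Q(N_1-u)-Q(N_1-v)\big)\ \ge\ \frac{h_0(T)}{Q(T)}\big(Q(N_1-u)-Q(N_1-v)\big).$$

Privacy gives $h_0(T)=h(T)$. Hence

$$d\le\frac{h(T)}T\left(v-u-T\,\frac{Q(N_1-u)-Q(N_1-v)}{Q(T)}\right).\tag{13}$$

This derivation used only that $Q$ is positive and nondecreasing on $[N_1]$ and that $h_0/Q$ is nondecreasing. We will reuse it in Section IV.

The last factor in (13) equals $\mu_G$, and $h(T)\le TC_1$. This proves $C_1\ge d/\mu_G$.

Next, replace $X_n$ by the messages of the first $L$ workers in $\mathcal F_n$. By Claim 2 and (1), the whole argument still applies, and it gives $LC_2\ge d/\mu_G$.

Finally, take a dataset with exactly $r_2$ holders in each of exactly $r_1$ clusters. In Claim 2, choose the clusters and workers so that only $m_1m_2$ of its holders are included. With all keys and all other gradients fixed, their messages determine its gradient. So $m_1m_2C_2\ge d$, which completes the proof of Theorem 1.

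### F. Proof of Theorem 2

**Converse.** Fix a scheme and a pattern, and attach each key to one $\mathcal E\in\mathcal H$ that contains its clusters. Define $c_n$ and $\beta_{\mathcal E}$ by

$$d\,c_n=H(X_n\mid X_1,\dots,X_{n-1}),\qquad d\,\beta_{\mathcal E}=\sum_{e\text{ attached to }\mathcal E}\iota_e([N_1],\omega).$$

Then $c_n\le C_1/d$. For $|\mathcal T|\le T$, privacy and (12) give

$$d\sum_{n\in\mathcal T}c_n\le H(X_{\mathcal T})=\sum_e\iota_e(\mathcal T,\omega)\le d\sum_{\mathcal E\cap\mathcal T\neq\emptyset}\beta_{\mathcal E},$$

which is (6).

If $\mathcal A\supseteq\mathcal A_k$, then (11) holds with $\mathcal B=[N_1]$ and $\mathcal B'=\mathcal A^c$. Its first term is at most $d\sum_{n\in\mathcal A}c_n$. The subtracted term is

$$\sum_e\big(\iota_e([N_1],\omega)-\iota_e(\mathcal A^c,\omega)\big)\ge d\sum_{\mathcal E\subseteq\mathcal A}\beta_{\mathcal E}.$$

This gives (7).

**Achievability.** Take a rational optimal solution, and choose $d$ to clear its denominators. Use the scheme of Subsection III-C with $dc_n$ rows of $\mathbf M$ for Cluster $n$ and $d\beta_{\mathcal E}$ columns for $\mathcal E$. The generic rank formula now reads

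$$\operatorname{rank}\mathbf M_{\mathcal B}=d\min_{\mathcal B'\subseteq\mathcal B}\Big(\sum_{\mathcal E\cap\mathcal B'\ne\emptyset}\beta_{\mathcal E}+\sum_{n\in\mathcal B\setminus\mathcal B'}c_n\Big).$$

By (6), $\mathbf M_{\mathcal T}$ has full row rank whenever $|\mathcal T|\le T$. Since $\operatorname{rank}\mathbf M\le d\sum_{\mathcal E}\beta_{\mathcal E}$, the dimension count in (9) and constraint (7) give

$$\dim V_{\mathcal A_k}\ge d\min_{\mathcal A\supseteq\mathcal A_k}\Big(\sum_{n\in\mathcal A}c_n-\sum_{\mathcal E\subseteq\mathcal A}\beta_{\mathcal E}\Big)\ge d.$$

Select all clusters of $\mathcal A_k$, and take $C_2=C_1=d\max_nc_n$. A generic $\pi_n$ maps $P_{k,n}$ onto $\mathbb F_q^{dc_n}$ for each $n\in\mathcal A_k$, so $Y_k=V_{\mathcal A_k}$. Claim 1 with $D=0$ gives decodability, and Subsection III-D gives privacy.

## IV. Keys Confined to Few Workers

In Section III, a key could be given to every worker of a cluster. If it has only a few holders, it may disappear from one cluster because of stragglers, and the other relays do not know this. In this section we assume $a_2=0$, so that $L=N_2-s_2$. We optimize only the relay load.

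### A. Main Results

**Theorem 3.** *Let $a_2=0$ and $r_1\le N_1-T$, and suppose that each key is held by at most $S$ workers. Then $R^*\ge1/m_1$, with equality if and only if*

$$S\ge(r_1+1)(s_2+1).$$

**Theorem 4.** *Let $a_2=0$, and suppose that each key is held by at most two workers. With $\lambda=1-s_2/N_2$,*

$$R^*=\frac{2(N_1-1)-\lambda(T-1)}{\lambda\,(v-u)(2N_1-u-v-T)}.\tag{14}$$

*Proof of Theorems 3 and 4.* The schemes are given in Subsection IV-C, and their privacy is proved in Subsection IV-D. The converse bounds, which hold for every complete assignment, are proved in Subsection IV-E. ∎

**Remark 3.** The threshold in Theorem 3 is the product of the two minimum key replication numbers used in [4]. For $T=1$, expression (14) equals $1/(\lambda\mu_2)$. Replacing keys between two clusters by keys between two workers thus multiplies the load by exactly $N_2/(N_2-s_2)$. No amount of data replication inside the clusters removes this factor.

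### B. Motivating Example

Take two clusters of two workers, with $s_2=T=1$ and $u=0$. Both workers of Cluster $n$ hold only $\mathcal D_n$, so $r_1=1$. With one key held by all four workers, the relays send $\mathbf g_1+\mathbf z$ and $\mathbf g_2-\mathbf z$, and $C_1=d$. By Theorem 3, keys held by three workers cannot approach this load.

Now let $\mathbf z_{jj'}$ be shared by worker $j$ of Cluster 1 and worker $j'$ of Cluster 2. If these two workers respond, the relays send

$$(\mathbf g_1+\mathbf z_{j1},\ \mathbf g_1+\mathbf z_{j2})\qquad\text{and}\qquad(\mathbf g_2-\mathbf z_{1j'},\ \mathbf g_2-\mathbf z_{2j'}).$$

The server adds the two vectors that contain $\mathbf z_{jj'}$. Half of each message is unused, but the relay does not know which half. By Theorem 4, the load $2d$ is optimal.

### C. The Proposed Schemes

**Design of the Intra-Cluster Encoding.** Each relay uses a set $\mathcal F$ of exactly $L$ responding workers, namely those with the smallest indices. In both schemes, its message $X_{n,\mathcal F}$ is linear in the gradients of the cluster and in the keys held within $\mathcal F$. Since $r_2>s_2$, each of these gradients has a holder in $\mathcal F$. So $X_{n,\mathcal F}$ is a sum of $L$ terms, each computable by one worker of $\mathcal F$.

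The workers deliver this sum with pairwise masks, as in [6]. For every possible $\mathcal F$, each pair of consecutive workers of $\mathcal F$ shares a fresh key. One of them adds it to its term, and the other subtracts it. Each worker sends its masked term for every $\mathcal F$ that contains it, so $C_2=\binom{N_2-1}{s_2}C_1$.

**Cluster-to-Server Encoding for Theorem 3.** Take $\mathbf M$ and $V$ from Subsection III-C with $G=r_1+1$, so that $\mu_G=m_1$. Give $\mathbf z_{\mathcal E}$ to $s_2+1$ workers in each cluster of $\mathcal E$. It is then always visible in these clusters.

Apply Claim 1 with $Y_k=V_{\mathcal A_k}$ and $D=uC_1$. Lift each $\mathbf y_k$ linearly to a vector supported on $\mathcal A_k$, and let $\mathbf x_n$ be block $n$ of the sum of these vectors. Relay $n$ sends $\mathbf x_n+\mathbf M_n\mathbf z$, and the server decodes as before. The load is $C_1=d/m_1$.

**Cluster-to-Server Encoding for Theorem 4.** We place symbols on the edges of the complete graph on the clusters, as in repair-by-transfer codes [14]. We also use a local subspace at each vertex, in the manner of Tanner codes [15].

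Give each edge a copy of $\mathbb F_q^{2L^2}$. Let $E$ be the direct sum of these spaces, and let $E_n$ be the sum over the edges at $n$. Let $\Lambda_n\subseteq E_n$ be spanned by $(T-1)L^2$ generic vectors. Put $V=E/\sum_n\Lambda_n$, and let $V_n$ be the image of $E_n$.

Let $\mathcal B$ be a set of $b\ge T$ clusters. Restrict the $b(T-1)L^2$ spanning vectors of the spaces $\Lambda_n$, $n\in\mathcal B$, to the edges inside $\mathcal B$. These restrictions are linearly independent. To see this, allot half of the coordinates of each such edge to each endpoint. Every vertex receives $(b-1)L^2\ge(T-1)L^2$ coordinates, so the vectors can be specialized to distinct unit vectors. Consequently,

$$\dim(V/V_{\mathcal B^c})=b(b-1)L^2-b(T-1)L^2=L^2b(b-T).\tag{15}$$

Subtracting (15) from its value at $b=N_1$ gives

$$\dim V_{\mathcal A}=L^2a(2N_1-a-T)\qquad\text{for }a=|\mathcal A|\le N_1-T.$$

Claim 1 therefore applies with $Y_k=V_{\mathcal A_k}$, $D=L^2u(2N_1-u-T)$, and

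$$d=L^2(v-u)(2N_1-u-v-T).$$

By lifting the vectors $\mathbf y_k$, we obtain $\mathbf x_n\in E_n$, linear in the gradients of Cluster $n$, such that $\sum_n\mathbf x_n$ represents $\sum_k\mathbf y_k$. Write $\mathbf x_{nn'}$ for the component of $\mathbf x_n$ on the edge $\{n,n'\}$.

On each edge, with $n<n'$, use a linear MDS encoder $\operatorname{Enc}:\mathbb F_q^{2L^2}\to\mathbb F_q^{2N_2^2}$. Assign two output coordinates to each pair consisting of one worker from each of the two clusters. This pair shares the corresponding two coordinates of a uniform vector $\mathbf z_{nn'}$. The two clusters are assigned the vectors

$$\operatorname{Enc}(\mathbf x_{nn'})+\mathbf z_{nn'}\qquad\text{and}\qquad\operatorname{Enc}(\mathbf x_{n'n})-\mathbf z_{nn'},\tag{16}$$

respectively. The scheme proceeds as follows.

1. **Relay-to-Server Transmission.** From the vectors (16) of Cluster $n$, keep the $2LN_2$ coordinates per edge whose holder in this cluster lies in $\mathcal F$. The message $X_{n,\mathcal F}$ is the class of the resulting vector modulo $\operatorname{Enc}(\Lambda_n)$, where $\Lambda_n$ is encoded edge by edge and punctured in the same way. The punctured encoder is injective, so
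$$C_1=2LN_2(N_1-1)-(T-1)L^2.$$
2. **Decoding the Edges.** The server picks a representative of each received class. For an honest relay, this replaces $\mathbf x_n$ by $\mathbf x_n+\boldsymbol\ell_n$ for some $\boldsymbol\ell_n\in\Lambda_n$. Two honest responding relays have $2L^2$ coordinates of their edge in common. Adding these cancels the keys, and the MDS property gives the component of $\sum_n(\mathbf x_n+\boldsymbol\ell_n)$ on this edge. Here $\boldsymbol\ell_n=0$ for faulty relays.
3. **Final Gradient Recovery.** Missing or incorrect components occur only on edges at faulty relays. The server fills the missing ones with zeros, passes to $V$, and applies Claim 1.

Since $\lambda=L/N_2$, the ratio $C_1/d$ equals (14).

### D. Proof of Privacy

For each $\mathcal F$, the masked terms sent by the workers are uniform subject to their sum being $X_{n,\mathcal F}$. The masks for different sets and different clusters are independent. It therefore suffices to show that the whole family $(X_{n,\mathcal F})_{n\in\mathcal T,\,\mathcal F}$ is independent of the gradients when $|\mathcal T|=T$.

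For Theorem 3, the message does not depend on $\mathcal F$, and $\mathbf M_{\mathcal T}\mathbf z$ is uniform by (8).

For Theorem 4, fix the gradients. By (15) with $b=T$, the restrictions of the spaces $\Lambda_n$, $n\in\mathcal T$, span all coordinates of the edges inside $\mathcal T$. We can thus add an element of $\Lambda_n$ to each $\mathbf x_n$, $n\in\mathcal T$, so that $\mathbf x_{nn'}+\mathbf x_{n'n}=0$ on every such edge. This changes none of the messages $X_{n,\mathcal F}$.

On an edge inside $\mathcal T$, a single translation of $\mathbf z_{nn'}$ now removes the gradient terms from both vectors in (16). On an edge leaving $\mathcal T$, only one of the two vectors is involved, and a translation removes its gradient term. Translations preserve the distribution of the keys. So the family has the same distribution as it has when all gradients are zero, which proves (1).

### E. Proof of the Converse

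Fix a complete assignment. We use the notation of Subsection III-E.

**Pairwise keys.** Put

$$Q'(b)=b(N_1-1)-\lambda\binom b2.$$

This function is positive and nondecreasing on $[N_1]$. We show that $h_0/Q'$ is nondecreasing. By (12), it is enough to consider one key $e$ at a time.

Suppose first that the key lies in a single cluster. The proof of Claim 4 with $G=1$ shows that its average contribution, divided by $b$, is nondecreasing. This suffices, because $b/Q'(b)$ is also nondecreasing.

Otherwise, the key has one holder in each cluster of a two-element set $\mathcal E$. Under a uniform pattern, it is visible in each of them independently with probability $\lambda$. For $i\in\{1,2\}$, let $\chi(i,j)$ be the average of $\iota_e(\mathcal B,\omega)$, conditioned on $|\mathcal B\cap\mathcal E|=i$, on $|\mathcal B\setminus\mathcal E|=j$, and on the key being visible in some cluster of $\mathcal B$. As before, $\chi$ is nondecreasing in $j$.

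To compare $\chi(2,j)$ with $\chi(1,j)$, draw $(\mathcal B,\omega)$ from the distribution for $i=2$. Choose uniformly a cluster of $\mathcal E$ in which the key is visible, and remove the other cluster of $\mathcal E$ from $\mathcal B$. The retained cluster is uniform in $\mathcal E$. Its set $\mathcal F_n$ is uniform among those containing the holder, because the choice depended only on visibility. The smaller set and its pattern thus have the distribution for $i=1$. Hence $\chi(2,j)\ge\chi(1,j)$.

Apply Claim 3 with $\xi_1=2\lambda$, $\xi_2=1-(1-\lambda)^2$, and $\zeta_j=\binom{N_1-2}j$. It shows that the average contribution, conditioned on visibility in a random $b$-set, is nondecreasing in $b$. The probability of visibility is

$$\frac{b(N_1-b)\lambda+\binom b2\lambda(2-\lambda)}{\binom{N_1}2}=\frac{\lambda\,Q'(b)}{\binom{N_1}2}.$$

So the average contribution divided by $Q'(b)$ is nondecreasing, as required.

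Inequality (13) now holds with $Q'$ in place of $Q$. We have

$$\frac{Q'(T)}T=N_1-1-\frac{\lambda(T-1)}2,\qquad\frac{Q'(N_1-u)-Q'(N_1-v)}{v-u}=N_1-1-\frac{\lambda(2N_1-u-v-1)}2.$$

Substituting these and using $h(T)\le TC_1$ gives

$$d\le C_1\,\frac{\lambda(v-u)(2N_1-u-v-T)}{2(N_1-1)-\lambda(T-1)},$$

which completes the proof of Theorem 4.

**The threshold.** Put $\eta=m_1C_1-d$. Let $\mathcal B'\subseteq\mathcal B$ have sizes $N_1-r_1$ and $N_1-u$. For every pattern, (11) gives

$$H(X_{\mathcal B}\mid X_{\mathcal B'},\mathbf g_{[K]})\le\eta.$$

In particular, $\eta\ge0$, so $R^*\ge1/m_1$. Each of the $r_1$ clusters outside $\mathcal B'$ belongs to some such $\mathcal B$. Therefore

$$\sum_e\big(\iota_e([N_1],\omega)-\iota_e(\mathcal B',\omega)\big)=H(X_{[N_1]}\mid X_{\mathcal B'},\mathbf g_{[K]})\le r_1\eta.$$

There are $J=\binom{N_1}{r_1}\binom{N_2}{s_2}^{N_1}$ pairs $(\mathcal B',\omega)$. Let $\delta_e$ be the largest value of the $e$-th summand over these pairs. All summands are nonnegative, so $\sum_e\delta_e\le Jr_1\eta$.

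Now suppose that $S<(r_1+1)(s_2+1)$, and fix a key $e$. At most $r_1$ clusters contain more than $s_2$ of its holders. Choose $\mathcal B'$ to avoid these clusters, and choose a pattern $\omega_0$ in which all holders in $\mathcal B'$ straggle. Then $\iota_e(\mathcal B',\omega_0)=0$, so $\iota_e([N_1],\omega_0)\le\delta_e$.

If two patterns $\omega,\omega'$ differ in only one cluster, choose a set $\mathcal B'$ of size $N_1-r_1$ that avoids it. Then

$$\iota_e([N_1],\omega)\le\iota_e(\mathcal B',\omega)+\delta_e=\iota_e(\mathcal B',\omega')+\delta_e\le\iota_e([N_1],\omega')+\delta_e.$$

Every pattern is reached from $\omega_0$ in at most $N_1$ such steps. Hence $\iota_e([N_1],\omega)\le(N_1+1)\delta_e$ for all $\omega$. Summing over the keys gives

$$H(X_{[N_1]}\mid\mathbf g_{[K]})\le(N_1+1)Jr_1\eta.$$

On the other hand, the messages determine $\mathbf g$, so $H(X_n)\ge d/N_1$ for some $n$. By privacy, $H(X_n\mid\mathbf g_{[K]})=H(X_n)$. It follows that

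$$\frac{C_1}d\ge\frac1{m_1}\left(1+\frac1{N_1(N_1+1)Jr_1}\right).$$

This bound does not depend on the scheme or on $d$. Hence $R^*>1/m_1$, which completes the proof of Theorem 3.

## V. Conclusion

We studied how widely independent keys must be shared to keep the partial gradients private from the relays. For keys confined to a given number of clusters, we found the exact worst-case relay load. With reliable relays, we also found the exact load of every assignment. Without adversarial workers, we determined the worst-case relay load for pairwise keys and, for $r_1\le N_1-T$, the group size at which privacy costs no relay load. In the worst case, the keys must be stored in more clusters than the data if privacy is to be free.

Three questions remain open. First, the bounds on $C_2$ in Theorem 1 need not coincide when $u>0$ and $L\nu(v)>r_1m_2$. Second, we did not minimize the worker load in Section IV. Third, for $s_2\ge1$, we have not determined the exact relay load when a key is held by more than two but fewer than $(r_1+1)(s_2+1)$ workers.
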